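# THE PRICE OF THE SINGULAR SCORE: SHARP SCALING LAWS FOR TIME-BLOCKED DIFFUSION MODELS ON GENERIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For data on a manifold, the score blows up in the normal directions at small noise. We determine what this singularity costs a diffusion model of limited size. The model has one finite-precision ReLU network per dyadic time block, the networks share a budget of about $N$ parameters, and the denoising loss with time weight $t^a$, $0\le a\le1$, is minimized exactly. The target is a generic $C^\alpha$ density on a generic $d$-dimensional $C^\beta$ manifold, with $d,\beta\ge2$ and $\alpha<\beta-1$. For most budgets and enough samples, we prove upper and lower bounds that match up to logarithms in each $\gamma$-Hölder metric, $0<\gamma\le1$.

Under likelihood weighting ($a=0$), $N$ parameters give the minimax rate of $N$ *samples*, however much more data is available. The singularity thus wastes parameters, but it also regularizes: with $n$ samples and $n/\operatorname{polylog}n$ parameters, the unpenalized model attains the minimax rate. The only exponent that uses parameters optimally for every $\gamma$ is $a_*=\alpha/(\beta-1)$. When the manifold is known, normal perturbation of the data improves the Wasserstein exponent over projection alone exactly when $a<a_*$.

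## 1 INTRODUCTION

Diffusion models attain minimax Wasserstein rates for data on smooth manifolds (Tang & Yang, 2024; Azangulov et al., 2024; Fu et al., 2026), although their score is singular there. Several methods remove the singularity by adding noise in the normal directions (Liu et al., 2025; Keegan & Ruthotto, 2026). Anonymous (2026) proves that normal perturbation followed by projection attains the minimax rate of Tang & Yang (2023) in the $\gamma$-Hölder metric. For $d\ge2$ and $\gamma\le1$ this rate is, up to logarithms,

$$n^{-\frac{\alpha+\gamma}{2\alpha+d}}+n^{-\frac{\beta\gamma}{d}}. \tag{1}$$

An upper bound cannot show that the singularity does any harm. Indeed, the experiments in that paper find little gain beyond projection, and the paper leaves open when the perturbation helps.

All of these rate analyses choose the network size at each noise level by hand. In practice one chooses a total size and a loss weighting, and training decides where the capacity goes. It has long been argued that likelihood training spends it on imperceptible detail (Ho et al., 2020; Rombach et al., 2022). We therefore ask: *When geometry and density compete for the same parameters, how accurate is the model that minimizes the denoising loss?*

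We answer this for exact minimizers over the time-blocked architecture of the works above, now with a shared budget. Rates are up to logarithms. They hold for generic targets with $d,\beta\ge2$ and $\alpha<\beta-1$, for most budgets, and above an explicit sample size.

- **A sharp scaling law.** For each weight $t^a$, $a\in[0,1]$, we find the exact exponent of the error as a function of $N$. It is the best possible for all $\gamma\in(0,1]$ if and only if $a=\alpha/(\beta-1)$.
- **Parameters act as samples.** For $a=0$ the error is (1) with $n$ replaced by $N$. The model reaches the minimax rate at $N=n/\operatorname{polylog}n$ without any penalty, and it memorizes at $N=n\operatorname{polylog}n$.
- **When normal perturbation helps.** With the manifold known, it improves the Wasserstein exponent over projection alone exactly when $a<\alpha/(\beta-1)$. For $a=0$ it cuts the size needed for the minimax rate from $n$ to $n^{d/(2\alpha+d)}$.

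**Related Work.** Dai & Wipf (2019) and Loaiza-Ganem et al. (2022) show that likelihood can diverge along models with the right support and the wrong density. Li et al. (2025) and Shen et al. (2026) show that coarse scores already determine the geometry. These results give no rate in the model size. George & Macris (2026) study how a rank constraint is spent on normal directions when Gaussian data lie in a linear subspace. Loss weightings have been studied through likelihood bounds (Song et al., 2021) and through SGD error in a realizable model (Ambrogioni et al., 2026). Buchanan et al. (2025) and Ye et al. (2025) relate memorization to model size.

The idea that a shared budget sets a common marginal price comes from rate–distortion theory (Cover & Thomas, 2006). Our problem is discrete and nonconvex, so the existence of such a price has to be proved. To our knowledge, the lower bounds below are the first to show that the singular score slows the rate of a trained diffusion model.

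## 2 PRELIMINARIES

Fix $2\le d<D$. For a large integer $N$ put $\Lambda=\lceil\log N\rceil^2$. **We write $x\lesssim y$ if $x\le\Lambda^Cy$ for a constant $C$, and $x\approx y$ if $x\lesssim y\lesssim x$.** The symbol $\asymp$ means equality up to constant factors.

### 2.1 Geometric and distributional setup

**Assumption 2.1.** *$\mathcal M\subset\mathbb R^D$ is a compact $d$-dimensional $C^\beta$ submanifold without boundary, with $\beta\ge2$ and reach at least $\rho>0$. The law $p_*$ has a $C^\alpha$ density $f$ on $\mathcal M$ that is bounded away from zero, where $0<\alpha<\beta-1$.*

Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Let $\mathsf R$ equal $\Pi$ on the $\rho/2$-tube and a fixed point of $\mathcal M$ elsewhere.

### 2.2 Hölder integral probability metrics

For $\gamma\in(0,1]$ let

$$d_\gamma(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):\ |g|\le1,\ |g(x)-g(y)|\le|x-y|^\gamma\Big\}.$$

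On a bounded set, $d_1$ is equivalent to the Wasserstein distance $W_1$.

### 2.3 Score matching with a shared budget

The forward process is $X_t=Z+\sqrt t\,\xi$ with $Z\sim p_*$ and $\xi\sim\mathrm N(0,I_D)$. Its density is $p_t$. Put $t_k=2^k$, $\tau=2^{-\Lambda}$ and $T=2^\Lambda$. The blocks are $I_k=[t_k,t_{k+1})$ for $-\Lambda\le k<\Lambda$, and we set $\sigma_k=\sqrt{t_k}\wedge1$.

**Definition 2.2.** *A network $\varphi$ is a directed acyclic graph with inputs $x_1,\dots,x_D,t,1$ and $D$ marked outputs. Every non-input node takes a nonempty weighted sum of earlier nodes and may apply a ReLU. Weights come from a fixed finite set containing $-1,\frac12,1,2$, such as a floating-point format. The size is the number of edges, and the empty network outputs zero.*

We identify $\varphi$ with the score field $t^{-1/2}\operatorname{Clip}\varphi(x,t)$, where $\operatorname{Clip}$ projects onto $[-\Lambda,\Lambda]^D$. A *model* $S=(S_k)$ uses the network $S_k$ on $I_k$ and has size $|S|=\sum_k|S_k|$. Its output $p^S$ is the law of $Y_{T-\tau}$, where

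$$dY_s=S(Y_s,T-s)\,ds+dW_s,\qquad Y_0\sim\mathrm N(0,TI_D).$$

Fix $a\in[0,1]$ and let $w_k=\sigma_k^{2a}$. Given i.i.d. data $Z_1,\dots,Z_n\sim p_*$ and a budget $B$, let

$$\widehat S\in\operatorname*{arg\,min}_{|S|\le B}\ \sum_k\frac{w_k}n\sum_{i=1}^n\ell_k(S_k,Z_i),\qquad \ell_k(S_k,z)=\int_{I_k}\mathbb E\Big|S_k(z+\sqrt t\xi,t)+\frac{\xi}{\sqrt t}\Big|^2dt, \tag{2}$$

and put $\widehat p=p^{\widehat S}$. The case $a=0$ is likelihood weighting. At small times, $a=1$ is the usual noise-prediction loss.

We draw $B$ uniformly from $\{N+1,\dots,2N\}$, independently of the data. This is the meaning of "most budgets".

## 3 MAIN RESULTS

### 3.1 Assumptions

A sharp law needs a target that is no smoother than declared. We obtain one from an arbitrarily small random perturbation of any pair $(\mathcal M_0,p_0)$ satisfying Assumption 2.1.

Choose Euclidean coordinates $x=(u,y)\in\mathbb R^d\times\mathbb R^{D-d}$ and a box $[0,r_0]^d\times[-2r_0,2r_0]^{D-d}$ in which $\mathcal M_0$ is the graph of a function $G_0$ with $|G_0|\le r_0/2$. Let $v_0(u)$ be the density of $p_0$ in this chart. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_{jm}(u)=\psi(2^ju/r_0-m)$ for $j\ge1$ and $m\in\{0,\dots,2^j-1\}^d$.

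**Assumption 3.1 (Generic target).** *$(\mathcal M,p_*)$ is obtained by replacing $G_0$ and $v_0$ with*

$$G=G_0+\epsilon_0\mathbf e_1\sum_{j,m}j^{-2}2^{-j\beta}\zeta_{jm}\psi_{jm},\qquad v=v_0+\epsilon_0\sum_{j,m}j^{-2}2^{-j\alpha}\zeta'_{jm}\psi_{jm},$$

*where $\zeta_{jm},\zeta'_{jm}$ are independent uniform signs and $\epsilon_0>0$ is any sufficiently small constant.*

The series converge in $C^\beta$ and $C^\alpha$ respectively. Hence Assumption 2.1 holds with constants that do not depend on the signs.

Define

$$a_*=\frac{\alpha}{\beta-1},\qquad \lambda=N^{-1-\frac2d\min\{a\beta,\,a+\alpha\}},\qquad h=\lambda^{\frac1{2a+2\alpha+d}},\qquad \delta=\lambda^{\frac{\beta}{2a\beta+d}}. \tag{3}$$

We will see that $\lambda$ is the decrease in loss bought by one more parameter. The model learns the density down to scale $h$ and the support to accuracy $\delta$.

### 3.2 Score estimation

Put $n_k=w_k/\lambda$ and $\varepsilon_k=\varepsilon(\sigma_k)$, where

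$$\varepsilon(\sigma)=\begin{cases}h^\alpha(h/\sigma)^{d/2},&\sigma\ge h,\\[2pt] \max\big\{h^\alpha(h/\sigma)^{\frac{2a\alpha}{2\alpha+d}},\ (\delta/\sigma)^{\frac{2a\beta+d}{2\beta+d}}\big\},&\delta\le\sigma<h,\\[2pt] 1,&\sigma<\delta.\end{cases}$$

The score risk on a block is $\mathcal E_k(S_k)=\int_{I_k}\int|S_k-\nabla\log p_t|^2p_t\,dx\,dt$.

**Theorem 3.2 (Allocation of parameters).** *Suppose Assumptions 2.1 and 3.1 hold, and fix $a\in[0,1]$. There are constants $C_0,C$ such that the following holds for almost every choice of signs, all large $N$, and all*

$$n\ge\Lambda^{C_0}h^{-(2\alpha+d)}.$$

*With probability at least $1-C/\Lambda$ over the sample and the budget, every minimizer in (2) satisfies*

$$\mathcal E_k(\widehat S_k)\lesssim\varepsilon_k^2\quad\text{and}\quad|\widehat S_k|\lesssim1+n_k\varepsilon_k^2\quad\text{for all }k,\qquad\sum_kw_k\mathcal E_k(\widehat S_k)\approx\lambda N.$$

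The bound on $|\widehat S_k|$ is the main point. A parameter used on block $k$ could have earned $\lambda$ elsewhere. The block is therefore trained as if it paid a penalty of $1/n_k$ per parameter, which is the penalty one would choose for a sample of size $n_k$.

### 3.3 Distribution estimation

**Theorem 3.3 (Scaling law).** *Under the conditions of Theorem 3.2 and on its event, for each fixed $\gamma\in(0,1]$,*

$$d_\gamma(\widehat p,p_*)\approx h^{\alpha+\gamma}+\delta^\gamma,\qquad d_\gamma(\mathsf R_\#\widehat p,p_*)\gtrsim h^{\alpha+\gamma}. \tag{4}$$

*Moreover, every model with $|S|\le2N$, however it is chosen, satisfies*

$$d_\gamma(p^S,p_*)\gtrsim N^{-\frac{\alpha+\gamma}d}+N^{-\frac{\beta\gamma}d},\qquad d_\gamma(\mathsf R_\#p^S,p_*)\gtrsim N^{-\frac{\alpha+\gamma}d}. \tag{5}$$

There are three regimes.

| Weighting | $h$ | $\delta$ | Short of parameters |
|---|---|---|---|
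| $a<a_*$ | $N^{-\frac1d\cdot\frac{2a\beta+d}{2a+2\alpha+d}}$ | $N^{-\beta/d}$ | density |
| $a=a_*$ | $N^{-1/d}$ | $N^{-\beta/d}$ | neither |
| $a>a_*$ | $N^{-1/d}$ | $N^{-\frac\beta d\cdot\frac{2a+2\alpha+d}{2a\beta+d}}$ | geometry |

For $a=a_*$, the rate (4) matches the benchmark (5) for every $\gamma$. For $a<a_*$ it is polynomially worse at $\gamma=1$, even after exact projection. For $a>a_*$ it is polynomially worse at every $\gamma\le a_*$.

**Corollary 3.4 (Likelihood weighting).** *Suppose Assumptions 2.1 and 3.1 hold, let $a=0$, and fix $\gamma\in(0,1]$. For almost every choice of signs and all large $N$:*

1. *If $n\ge\Lambda^{C_0}N$, then with probability at least $1-C/\Lambda$,*
$$d_\gamma(\widehat p,p_*)\approx N^{-\frac{\alpha+\gamma}{2\alpha+d}}+N^{-\frac{\beta\gamma}d}.$$
2. *If $N\ge\Lambda^{C}n$ with $C$ large, then $\widehat p$ is within $O(N^{-A})$ of the empirical measure in $d_\gamma$ for every $A$, and $d_\gamma(\widehat p,p_*)\ge cn^{-\gamma/d}$.*

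Thus $N=\lfloor n/(\log n)^{2C_0+1}\rfloor$ gives the minimax rate (1), with $\alpha,\beta,d$ entering only through the power of the logarithm. Any polynomially smaller budget is suboptimal, including the classical size $n^{d/(2\alpha+d)}$. When $d>2\gamma$, the error jumps by a power of $n$ across a polylogarithmic window around $N=n$.

### 3.4 Normal perturbation

Now suppose $\mathcal M$ is known, and let $P_\perp(z)$ be its normal projector. Add to each $Z_i$ an independent $\mathrm N(0,\eta^2P_\perp(Z_i))$ vector, conditioned to have norm at most $\Lambda\eta$. Let $\mu_\eta$ be the resulting law, and let $\widehat p_\eta$ be the output of (2) trained on the perturbed sample.

**Theorem 3.5 (Normal perturbation).** *Suppose Assumption 2.1 holds. Fix $a\in[0,1]$ and $\gamma\in(0,1]$ with $\gamma\ge a$. Let $\eta=N^{-1/d}\Lambda^{C_1}$ with $C_1$ large, and let $n\ge N^{(2\alpha+d)/d}$. For large $N$, with probability at least $1-C/\Lambda$,*

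$$d_\gamma(\mathsf R_\#\widehat p_\eta,p_*)\lesssim N^{-\frac{\alpha+\gamma}d}.$$

*If also Assumption 3.1 holds and $n\ge\Lambda^{C_0}N^{(2\alpha+d)/d}$, then for almost every choice of signs and large $N$, with probability at least $1-C/\Lambda$,*

$$W_1(\mathsf R_\#\widehat p_\eta,p_*)\approx N^{-\frac{\alpha+1}d},\qquad W_1(\mathsf R_\#\widehat p,p_*)\approx h^{\alpha+1}.$$

*The two exponents differ if and only if $a<a_*$.*

## 4 DISCUSSION AND FUTURE WORK

Under likelihood weighting, doubling the precision of the support is rewarded equally at every scale. Geometry therefore keeps demanding parameters. This demand starves the density when $N$ is small, and it prevents overfitting when $N$ is nearly $n$. Normal perturbation and the weighting $t^{a_*}$ are two ways to limit it.

The experiments of Anonymous (2026) use the noise-prediction loss, for which Theorem 3.5 gives no gain in the Wasserstein exponent over projection. This agrees with their findings, although their single shared network lies outside our setting.

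Our results concern exact minimizers and do not describe gradient descent. The lower bounds in (4) use the fact that blocks share no weights, and removing this restriction is the main open problem. We also train down to a negligible time $\tau$. Stopping much earlier amounts to a different weighting, which we do not cover.

# APPENDIX

**Overview.** Section A states five tools, which are proved in Section E. Section B shows that a parameter is worth about $\lambda$ and deduces Theorem 3.2. Section C proves Theorem 3.3 and Corollary 3.4. Section D proves Theorem 3.5.

## A NOTATION AND AUXILIARY RESULTS

Throughout, $N$ is large, and "negl" denotes a quantity that is $O(N^{-A})$ for every $A$. We write $\|\cdot\|_{\rm TV}$ for total mass and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le2\wedge\mathrm{KL}(\mu\|\nu)$.

Put $n_h=h^{-(2\alpha+d)}$. From (3),

$$n_h=\frac{h^{2a}}\lambda,\qquad\delta^{-d/\beta}=\frac{\delta^{2a}}\lambda,\qquad\delta\le h^{\alpha+1},\qquad N=\max\{h^{-d},\delta^{-d/\beta}\}\le n_h. \tag{A.1}$$

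The third relation holds because $\beta(2a+2\alpha+d)-(\alpha+1)(2a\beta+d)=2\alpha\beta(1-a)+d(\beta-\alpha-1)>0$.

Let $\mu$ be a law supported in a fixed ball. Write $\mu_t=\mu*\mathrm N(0,tI_D)$, $s^\mu=\nabla\log\mu_t$ and $\bar s^\mu=t^{-1/2}\operatorname{Clip}(\sqrt t\,s^\mu)$. Set

$$\|S\|_{k,\mu}^2=\int_{I_k}\int|S|^2\mu_t\,dx\,dt,\qquad\mathcal E_k(S;\mu)=\|S-s^\mu\|_{k,\mu}^2.$$

We use three standard facts.

- The difference $\int\ell_k(S,z)\mu(dz)-\mathcal E_k(S;\mu)$ does not depend on $S$ (Vincent, 2011).
- Since $\sqrt t\,s^\mu(X_t)=-\mathbb E[\xi\mid X_t]$, Jensen's inequality gives $\mathcal E_k(0;\mu)\le D$ and $\mathcal E_k(\bar s^\mu;\mu)=\mathrm{negl}$.
- De Bruijn's identity $\frac d{dt}\mathrm{KL}(\mu_t\|q_t)=-\frac12\int|s^\mu-s^q|^2\mu_t$ gives

$$\mathcal E_k(s^q;\mu)\le2\,\mathrm{KL}(\mu_{t_k}\|q_{t_k}). \tag{A.2}$$

For a model $S$, let $\nu_t$ be the law of its sampler at forward time $t$, and let $K_t$ be its transition kernel from $t$ down to $\tau$. Then $p^S=\nu_tK_t$.

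**Lemma A.1 (Transfer).** *For every grid time $t$:*

1. $\|\nu_t-\mu_t\|_{\rm TV}\le\big(\sum_{t_k\ge t}\mathcal E_k(S_k;\mu)\big)^{1/2}+\mathrm{negl}$.
2. $\int|y-x|^2K_t(x,dy)\le C\Lambda^2t$ *for all $x$.*
3. $d_\gamma(\mu_tK_t,\mu)\lesssim\sum_{t_k<t}\sigma_k^\gamma\big(1\wedge\mathcal E_k(S_k;\mu)\big)^{1/2}+\mathrm{negl}$. *With $t=T$, the same bound holds for $d_\gamma(p^S,\mu)$.*

**Lemma A.2 (Overwriting).** *Let $S$ be a network. Take at most $N^C$ disjoint dyadic cubes $Q\subset B(0,2^\Lambda)$ of side at least $\sqrt\tau$, each with a network $S_Q$. Let $F$ equal $S_Q$ on each $Q$ and $S$ elsewhere. Then there is a network $S'$ with*

$$|S'|\le|S|+\sum_Q(|S_Q|+C\Lambda),\qquad\sup_z|\ell_k(S',z)-\ell_k(F,z)|=\mathrm{negl}.$$

A *local approximant of order $J$* for $\mu$ on block $k$ is a family of $\lesssim J$ such cubes that covers the $2\Lambda\sqrt{t_k}$-neighborhood of $\operatorname{supp}\mu$, with $|S_Q|\lesssim1$ for each cube. Overwriting the empty network gives a network $S^\circ$ of size $\lesssim J$. The *error* of the approximant is $\mathcal E_k(S^\circ;\mu)$.

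Let $J_k(\mu)$ be the number of balls of radius $\sigma_k$ needed to cover $\operatorname{supp}\mu$. Note that $J_k(p_*)\le C\sigma_k^{-d}$.

**Lemma A.3 (Approximation).** *Local approximants exist in the following cases.*

1. *If $J_k(\mu)\le N^C$, with order $J_k(\mu)$ and negligible error.*
2. *If $\mu=p_*$, $\sigma_k<r$ and $N^{-1}\le r\le1$, with order $r^{-d}$ and error $\lesssim r^{2\alpha}+r^{2\beta}/\sigma_k^2$.*
3. *If $\mu=\mu_\eta$, $\eta\approx N^{-1/d}$ and $\sigma_k<\eta$, with order $\eta^{-d}$ and error $\lesssim\eta^{2\alpha}$.*

For i.i.d. data from $\mu$, put $\widehat D_k(S)=\frac1n\sum_i\{\ell_k(S,Z_i)-\ell_k(\bar s^\mu,Z_i)\}$.

**Lemma A.4 (Concentration).** *Let $n_0\le n\wedge N^C$. With probability at least $1-C/\Lambda$, for all $k$ and all networks with $|S|\le N^2$,*

$$\tfrac18\mathcal E_k(S;\mu)-\Lambda^5\,\frac{(|S|+1)\wedge J_k(\mu)}{n_0}\ \le\ \widehat D_k(S)\ \le\ 2\mathcal E_k(S;\mu)+\Lambda^5\,\frac{|S|+1}{n_0}.$$

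The last tool says that a small family of laws cannot predict the signs. For a level $j$ and a *type*, set

$$(b_j,e_j)=(j^{-2}2^{-j\beta},\ 1)\quad\text{(geometry)},\qquad(b_j,e_j)=(2^{-j},\ j^{-2}2^{-j\alpha})\quad\text{(density)}.$$

Call the level-$j$ signs of that type *active*. Let $p^{(j)}$ be the target with the active signs set to zero. Let $\chi:\mathbb R^D\to[0,1]$ be a Lipschitz function of the distance to $\mathcal M$ that equals $1$ on the $\rho/4$-tube and $0$ off the $\rho/2$-tube. For a map $\Psi$, write $\Psi(\nu)=\int\Psi\,d\nu$. At $t=0$, read $p_t$ as $p_*$.

**Lemma A.5 (Incompressibility).** *There is a map $\Psi:\mathbb R^D\to\mathbb R^{2^{jd}}$ with $\|\Psi(x)\|_1\le1$ and $\|\Psi(x)-\Psi(x')\|_1\le C|x-x'|/b_j$ that has the following property. Let $0\le t\le cb_j^2$, and let $\mathcal N$ be a family of laws that does not depend on the active signs, with $\log|\mathcal N|\le2^{jd}/16$. Then with probability at least $1-\exp(-2^{jd}/16)$,*

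$$\|\Psi(\nu)-\Psi(p_t)\|_1\ge ce_j\quad\text{for all }\nu\in\mathcal N.$$

*For the density type, $\Psi=\chi\cdot(\Psi\circ\mathsf R)$.*

Pairing $\Psi$ with a sign vector shows that, for any laws $\nu,\nu'$,

$$\|\Psi(\nu)-\Psi(\nu')\|_1\le\min\big\{\|\nu-\nu'\|_{\rm TV},\ Cb_j^{-\gamma}d_\gamma(\nu,\nu')\big\}. \tag{A.3}$$

By listing edges, there are at most $\exp\{C(R+1)\log N\}$ networks of size at most $R\le N^2$, and at most $\exp\{C(R+\Lambda)\log N\}$ such models. For each $N$ we apply Lemma A.5 a bounded number of times, always with $2^{jd}\ge N^c$. By Borel–Cantelli, for almost every choice of signs, all these applications succeed for all large $N$. We fix such a choice in Sections B and C.

## B PROOF OF THEOREM 3.2

Work on the event of Lemma A.4 with $\mu=p_*$ and $n_0=\Lambda^{C_0}n_h$. No power of $\Lambda$ hidden below depends on $C_0$, which is chosen last.

The function $\widehat D(S)=\sum_kw_k\widehat D_k(S_k)$ differs from the objective in (2) by a constant. Put $\mathcal V(R)=\min_{|S|\le R}\widehat D(S)$. We will use the inequality

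$$w_k\,\frac{N\wedge\sigma_k^{-d}}{n_h}\le\lambda N. \tag{B.1}$$

For $\sigma_k\le h$ it follows from $w_k/n_h\le\lambda$. For $\sigma_k\ge h$ it follows from $\sigma_k^{2a-d}/n_h\le\lambda h^{-d}$, which uses $2a\le d$.

### B.1 A parameter is worth at most about λ

**Lemma B.1.** *We have $|\mathcal V(R)|\lesssim\lambda N$ for $N\le R\lesssim N$. If $m_k\lesssim N$ are nonnegative integers that do not depend on $B$, then with probability at least $1-C/\Lambda$ over $B$,*

$$\mathcal V(B)-\mathcal V(B+m_k)\lesssim\lambda m_k\quad\text{for all }k.$$

*Proof.* The lower bound on $\mathcal V$ follows from Lemma A.4 and (B.1).

For the upper bound let $r=N^{-1/d}\Lambda^{C}$. On block $k$ use Lemma A.3(1) if $\sigma_k\ge r$, Lemma A.3(2) if $r^\beta\le\sigma_k<r$, and the empty network otherwise. The block has size $\lesssim r^{-d}\wedge\sigma_k^{-d}$, so the total size is at most $N$ when $C$ is large. Since $a\le1$, each weighted error is $\lesssim r^{2a+2\alpha}+r^{2a\beta}\lesssim\lambda N$. Lemma A.4 and (B.1) now give $\mathcal V(N)\lesssim\lambda N$.

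Finally, $\mathcal V$ is nonincreasing, and each of its unit decrements occurs at most $m$ times in the following sum. Thus

$$\frac1N\sum_{R=N+1}^{2N}\{\mathcal V(R)-\mathcal V(R+m)\}\le\frac mN\{\mathcal V(N)-\mathcal V(2N+m)\}\lesssim\lambda m.$$

Apply Markov's inequality with factor $\Lambda^2$, and take a union bound over the $2\Lambda$ blocks. □

### B.2 A parameter is worth at least about λ

The next lemma rules out plateaus of $\mathcal V$, on which spare parameters would be free to fit noise.

**Lemma B.2.** *There is a constant $C_2$ such that, for $C_0$ large, every model with $|S|\le2N$ has the following two properties.*

1. *Some block satisfies $w_k\mathcal E_k(S_k)\gtrsim\lambda N$.*
2. *For every integer $m\in[\Lambda^{C_2},2N]$ there is a model $S'$ with $|S'|\le|S|+m$ and $\widehat D(S')\le\widehat D(S)-\lambda m/\Lambda^{C_2}$.*

*Proof.* Use the geometry type if $a\le a_*$ and the density type otherwise. Choose $j$ with $2^{jd}\asymp\Lambda N$, and write $b=b_j$, $e=e_j$. In both cases (3) and (A.1) give

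$$b^{2a}e^2\approx\lambda N,\qquad e^2\gtrsim N/n_h.$$

Take a grid time $t\asymp b^2$ with $t\le cb^2$. Apply Lemma A.5 to the laws $\nu_t$ of all models of size at most $2N$. By (A.3), $\|\nu_t-p_t\|_{\rm TV}\ge ce$. By Lemma A.1(1), some block has

$$\sigma_k\ge cb,\qquad\mathcal E_k(S_k)\ge ce^2/\Lambda.$$

This proves the first property.

On this block take the approximant of Lemma A.3(1) or (2) with $r=N^{-1/d}\Lambda^{-C}$, according as $\sigma_k\ge r$ or $\sigma_k<r$. Its order is $\lesssim N$. For large $C$ its error is at most $e^2/\Lambda^2$. Indeed, in the density case $\sigma_k\ge r$ and the error is negligible. In the geometry case it is $\lesssim r^{2\alpha}+(r^\beta/b)^2$. Since $N/n_0\lesssim e^2\Lambda^{-C_0}$, Lemma A.4 gives, for large $C_0$,

$$w_k\{\widehat D_k(S_k)-\widehat D_k(S^\circ)\}\ge c\,w_ke^2/\Lambda\gtrsim\lambda N.$$

The empirical loss is an integral over $x$, so changes on disjoint cubes add up. Let $g_Q$ be the decrease in $\widehat D$ when $S_k$ is replaced by $S_Q$ on the cube $Q$ alone. Noised data leave the union of the cubes with negligible probability, so $\sum_Qg_Q\gtrsim\lambda N$.

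Let $J\lesssim N$ be the number of cubes. For any $i\le J$, the $i$ largest values of $g_Q$ sum to $\gtrsim i\lambda N/J$. By Lemma A.2, overwriting those cubes costs at most $i\Lambda^{C'}$ edges for some constant $C'$. Take $i=J\wedge\lfloor m/\Lambda^{C'}\rfloor$. Since $\Lambda^{C_2}\le m\le2N$, the gain is at least $\lambda m/\Lambda^{C_2}$ when $C_2$ is large. □

### B.3 The exchange argument

For $\delta\le\sigma_k<h$, the definitions give

$$n_k\varepsilon_k^2=\max\Big\{n_k^{\frac d{2\alpha+d}},\ (n_k/\sigma_k^2)^{\frac d{2\beta+d}}\Big\}. \tag{B.2}$$

The first entry lies between $1$ and $h^{-d}$. The second is nonincreasing in $\sigma_k$ and equals $\delta^{-d/\beta}$ at $\sigma_k=\delta$. For $\sigma_k\ge h$ we have $n_k\varepsilon_k^2=\sigma_k^{-d}(\sigma_k/h)^{2a}\le h^{-d}$. For $\sigma_k<\delta$ we have $n_k\varepsilon_k^2=n_k\le\delta^{-d/\beta}$. Hence $n_k\varepsilon_k^2\le N$ for every $k$.

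Choose a comparator $S_k^\circ$ for each block as follows.

- If $\sigma_k\ge h$, use Lemma A.3(1). The order is $\lesssim\sigma_k^{-d}=n_h\varepsilon_k^2$.
- If $\delta\le\sigma_k<h$, put $r=(n_k\varepsilon_k^2)^{-1/d}$ and use Lemma A.3(1) or (2), according as $\sigma_k\ge r$ or not. By (B.2), both $r^{2\alpha}$ and $r^{2\beta}/\sigma_k^2$ are at most $\varepsilon_k^2$.
- If $\sigma_k<\delta$, use the empty network.

Write $m_k=|S_k^\circ|$. Since $\varepsilon_k^2\ge1/n_h$, Lemma A.4 gives in all three cases

$$m_k\lesssim(n_k\wedge n_h)\varepsilon_k^2,\qquad\widehat D_k(S_k^\circ)\lesssim\varepsilon_k^2.$$

Work on the event of Lemma B.1 for these $m_k$. Let $S^{[k]}$ be $\widehat S$ with its $k$th network replaced by $S_k^\circ$.

*No block underfits.* We have $|S^{[k]}|\le B+m_k$. Therefore

$$w_k\{\widehat D_k(\widehat S_k)-\widehat D_k(S_k^\circ)\}\le\mathcal V(B)-\mathcal V(B+m_k)\lesssim\lambda m_k,$$

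and so

$$\widehat D_k(\widehat S_k)\lesssim\varepsilon_k^2+m_k/n_k\lesssim\varepsilon_k^2. \tag{B.3}$$

*No block is oversized.* Suppose $m:=|\widehat S_k|-m_k\ge\Lambda^{C_2}$. Then $|S^{[k]}|\le B-m$, and Lemma B.2 improves $S^{[k]}$ by $\lambda m/\Lambda^{C_2}$ within the budget. The result cannot beat $\widehat S$. Dividing by $w_k$ and using Lemma A.4,

$$\frac m{\Lambda^{C_2}n_k}\le\widehat D_k(S_k^\circ)-\widehat D_k(\widehat S_k)\le\Lambda^C\varepsilon_k^2+\Lambda^5\,\frac{(m+m_k+1)\wedge C\sigma_k^{-d}}{n_0}.$$

If $\sigma_k\ge h$, the last term is $\lesssim\varepsilon_k^2$. If $\sigma_k<h$, then $n_0\ge\Lambda^{C_0}n_k$. For $C_0\ge C_2+6$, the part $\Lambda^5m/n_0$ is then at most half of the left side, and the rest is $\lesssim\varepsilon_k^2$. In both cases $m\lesssim n_k\varepsilon_k^2$. Hence $|\widehat S_k|\lesssim1+n_k\varepsilon_k^2$ for every $k$.

This size bound, (B.3) and Lemma A.4 give $\mathcal E_k(\widehat S_k)\lesssim\varepsilon_k^2$. Finally, $w_k\varepsilon_k^2=\lambda n_k\varepsilon_k^2\le\lambda N$ bounds the weighted sum from above, and Lemma B.2(1) bounds it from below. □

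## C PROOF OF THEOREM 3.3

At $\sigma=h$, the second entry in the definition of $\varepsilon$ equals $h^{\alpha+d(\beta-\alpha-1)/(2\beta+d)}$. At $\sigma=\delta$, the first entry is at most $N^{-c}$ and the second equals $1$. Hence $\varepsilon$ is continuous and nonincreasing. Since $\frac{2a\alpha}{2\alpha+d}<1$ and $\frac{2a\beta+d}{2\beta+d}\le1$, there is $c>0$ with

$$\sigma\,\varepsilon(\sigma)\le h^{\alpha+1}\{(\sigma/h)^c+h^c\}\qquad\text{for }\sigma\le h. \tag{C.1}$$

### C.1 Upper bound

By Lemma A.1(3) and Theorem 3.2, $d_\gamma(\widehat p,p_*)\lesssim\max_{\sigma\le1}\sigma^\gamma\varepsilon(\sigma)$. The function $\sigma^\gamma\varepsilon(\sigma)$ increases on $(0,\delta]$. It is nonincreasing on $[h,1]$ because $d\ge2\gamma$. On $[\delta,h]$ it is a maximum of two powers of $\sigma$, so it peaks at an endpoint. The maximum is therefore $\delta^\gamma\vee h^{\alpha+\gamma}$.

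### C.2 The density term

The coarse blocks are too small to encode the density just below scale $h$. The fine blocks may be large, but they follow the true score too closely to repair the omission.

Take a grid time $t$ with $\sqrt t\asymp h\Lambda^{-C_3}$, where $C_3$ is chosen below. For any fixed $C_3$ and large $N$, every block with $t_k\ge t$ has $n_k\varepsilon_k^2\le h^{-d}$. This is because $\beta>\alpha+1$ makes the second entry of (B.2) polynomially smaller than $h^{-d}$ on these blocks. By Theorem 3.2, their total size is at most $\Lambda^{C_4}h^{-d}$, with $C_4$ independent of $C_3$.

Use the density type with $2^{jd}\asymp\Lambda^{C_4+1}h^{-d}$, so that $b_j\approx h$ and $e_j\approx h^\alpha$. For large $C_3$ we have $t\le cb_j^2$. The law $\nu_t$ depends only on the blocks with $t_k\ge t$. Apply Lemma A.5 to all laws $\nu_t$ that such blocks can generate with total size at most $\Lambda^{C_4}h^{-d}$. For the trained model this gives $\|\Psi(\nu_t)-\Psi(p_t)\|_1\ge ce_j$. Now decompose

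$$\Psi(\widehat p)-\Psi(p_*)=\big[\Psi(\nu_t)-\Psi(p_t)\big]+\int(K_t\Psi-\Psi)\,d(\nu_t-p_t)+\big[\Psi(p_tK_t)-\Psi(p_*)\big].$$

By Lemma A.1(1) and (2), the middle term has norm $\lesssim\sqrt t\,\varepsilon(\sqrt t)/b_j$. By (A.3) and Lemma A.1(3) with $\gamma=1$, the last term has norm $\lesssim\max_{\sigma\le\sqrt t}\sigma\varepsilon(\sigma)/b_j$. By (C.1), both are at most $\Lambda^Ch^\alpha(\Lambda^{-cC_3}+h^c)$, with $C$ independent of $C_3$. Choosing $C_3$ large,

$$\|\Psi(\widehat p)-\Psi(p_*)\|_1\ge ce_j/2.$$

Then (A.3) gives $d_\gamma(\widehat p,p_*)\gtrsim h^{\alpha+\gamma}$.

Since $\Psi=\chi\cdot(\Psi\circ\mathsf R)$, Section C.1 and (A.1) give

$$\|\Psi(\mathsf R_\#\widehat p)-\Psi(\widehat p)\|_1\le\int(1-\chi)\,d\widehat p\le Cd_1(\widehat p,p_*)\lesssim h^{\alpha+1}.$$

This is $o(e_j)$, so the same lower bound holds for $\mathsf R_\#\widehat p$.

### C.3 The geometric term

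Here the roles are reversed. The coarse blocks may be large, but they reproduce a law in which the fine geometry has been smoothed away.

Take a grid time $t$ with $\sqrt t\asymp\delta\Lambda^{C_5}$. Then $\varepsilon(\sqrt t)\le N^{-c}+C\Lambda^{-cC_5}$. For large $C_5$, Lemma A.1(1) gives $\|\nu_t-p_t\|_{\rm TV}=o(1)$. The blocks with $t_k<t$ have $n_k\lesssim\delta^{-d/\beta}$, so their total size is at most $\Lambda^{C_6}\delta^{-d/\beta}$.

Use the geometry type with $2^{jd}\asymp\Lambda^{C_6+1}\delta^{-d/\beta}$. Then $b_j\approx\delta$ and $b_j\le\delta$. The laws $p_*$ and $p^{(j)}$ can be coupled at distance at most $\epsilon_0b_j$, so $\|p_t-p_t^{(j)}\|_{\rm TV}\le Cb_j/\sqrt t=o(1)$. Consequently

$$\|\widehat p-p_t^{(j)}K_t\|_{\rm TV}=o(1).$$

Let $\mathcal N$ consist of the laws $p_t^{(j)}K_t$, where $K_t$ ranges over the kernels generated by blocks of total size at most $\Lambda^{C_6}\delta^{-d/\beta}$. This family does not depend on the active signs. Lemma A.5 at time zero and (A.3) give $\|\Psi(\widehat p)-\Psi(p_*)\|_1\ge c-o(1)$. Hence $d_\gamma(\widehat p,p_*)\gtrsim\delta^\gamma$, which completes (4).

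### C.4 Arbitrary models

For (5), apply Lemma A.5 at time zero with $2^{jd}\asymp\Lambda N$, and then use (A.3). For the family $\{p^S:|S|\le2N\}$ use both types. For the family $\{\mathsf R_\#p^S:|S|\le2N\}$ use the density type, noting that $\mathsf R$ does not depend on the density signs. □

### C.5 Proof of Corollary 3.4

Part 1 is (4) with $\lambda=1/N$.

For part 2, let $\mu^n$ be the empirical measure, so that $J_k(\mu^n)\le n$. By Lemma A.3(1), some model of size at most $N$ has negligible error for $\mu^n$ on every block. Up to a constant, the objective in (2) is $\sum_kw_k\mathcal E_k(S_k;\mu^n)$. This sum is therefore negligible at $\widehat S$. Since $\sigma_k^\gamma(1\wedge\mathcal E)^{1/2}\le(w_k\mathcal E)^{\gamma/2}$, Lemma A.1(3) gives $d_\gamma(\widehat p,\mu^n)=\mathrm{negl}$.

For small $c$, the balls of radius $cn^{-1/d}$ around the sample carry at most half of the mass of $p_*$. The test function $1\wedge\min_i|x-Z_i|^\gamma$ then gives $d_\gamma(\mu^n,p_*)\ge c'n^{-\gamma/d}$. □

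## D PROOF OF THEOREM 3.5

We first record a bound for projections. If $\mu$ is supported in the $\rho/4$-tube, then for every law $\nu$,

$$d_\gamma(\mathsf R_\#\nu,\Pi_\#\mu)\le Cd_\gamma(\nu,\mu). \tag{D.1}$$

Indeed, for a test function $g$, the function $\chi\cdot(g\circ\mathsf R)$ has bounded Hölder norm, because $\Pi$ is Lipschitz on the $\rho/2$-tube. It differs from $g\circ\mathsf R$ by at most $1-\chi$. Finally, $\int(1-\chi)\,d\nu=\int(1-\chi)\,d(\nu-\mu)\le Cd_\gamma(\nu,\mu)$.

For the first claim, rerun Section B with $\mu=\mu_\eta$, $h=N^{-1/d}$, $\lambda=h^{2a+2\alpha+d}$ and $n_0=n_h$. Inequality (B.1) still holds, and $J_k(\mu_\eta)\lesssim\sigma_k^{-d}$ for $\sigma_k\ge h$.

In the proof of Lemma B.1, use Lemma A.3(1) for $\sigma_k\ge\eta$ and Lemma A.3(3) for $\sigma_k<\eta$. Each block then has size at most $\Lambda^C\eta^{-d}$, with $C$ independent of $C_1$. So the total size is at most $N$ for large $C_1$. The weighted errors are $\lesssim\eta^{2a+2\alpha}\lesssim\lambda N$. Thus Lemma B.1 holds in this setting.

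In particular $\widehat D(\widehat S)\lesssim\lambda N$. Lemma A.4 and (B.1) then give $\sum_kw_k\mathcal E_k(\widehat S_k;\mu_\eta)\lesssim\lambda N=h^{2a+2\alpha}$. For $\sigma_k<h$ and $\gamma\ge a$, it follows that

$$\sigma_k^\gamma\,\mathcal E_k(\widehat S_k;\mu_\eta)^{1/2}\lesssim\sigma_k^{\gamma-a}h^{a+\alpha}\le h^{\alpha+\gamma}.$$

For $\sigma_k\ge h$, the proof of (B.3) uses only Lemmas A.3(1), A.4 and B.1. With Lemma A.4 it gives $\mathcal E_k(\widehat S_k;\mu_\eta)\lesssim\sigma_k^{-d}/n_h$, so these blocks also contribute $\lesssim h^{\alpha+\gamma}$. Lemma A.1(3), inequality (D.1) and $\Pi_\#\mu_\eta=p_*$ prove the first claim.

For the second claim, return to the notation (3). The rate for $\widehat p_\eta$ follows from the first claim with $\gamma=1$ and from (5). The rate for $\widehat p$ follows from (4), (D.1) and $\delta\le h^{\alpha+1}$. □

## E PROOFS OF TECHNICAL LEMMAS

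### E.1 Proof of Lemma A.1

We have $\|\mu_T-\mathrm N(0,TI_D)\|_{\rm TV}\le CT^{-1/2}=\mathrm{negl}$. On $[\tau,T]$ the true score has linear growth and $S$ is bounded. By Girsanov's theorem, the relative entropy of the exact reverse path law with respect to the one driven by $S$ is at most $\frac12\sum\mathcal E_k(S_k;\mu)$, summed over the blocks traversed. Pinsker's inequality gives part 1. Part 2 follows from $\int_0^t\sup_x|S(x,s)|\,ds\le C\Lambda\sqrt t$.

For part 3 we telescope over blocks, as in Oko et al. (2023):

$$\mu_tK_t-\mu_\tau=\sum_{t_k<t}\big(\mu_{t_{k+1}}K_{t_{k+1}}-\mu_{t_k}K_{t_k}\big).$$

The $k$th term compares two path laws $P,P'$ started from $\mu_{t_{k+1}}$. One uses the true score on $I_k$ and the other uses $S_k$. Both use $S$ afterwards. Hence $H^2(P,P')\le2\wedge\mathcal E_k(S_k;\mu)$.

For a test function $g$, let $U=g(Y_{\rm end})-g(Y_{\rm start})$. The exact segment is a reversed Brownian increment, so part 2 and $|U|\le2$ give $\mathbb EU^2\le C\Lambda^2\sigma_k^{2\gamma}$ under both laws. By Cauchy–Schwarz,

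$$|\mathbb E_PU-\mathbb E_{P'}U|\le H(P,P')\,(2\mathbb E_PU^2+2\mathbb E_{P'}U^2)^{1/2}.$$

The starting laws agree, so this bounds the $k$th term. Finally, $d_\gamma(\mu_\tau,\mu)\le C\tau^{\gamma/2}=\mathrm{negl}$. □

### E.2 Proof of Lemma A.2

Let $\chi_Q(x)=1\wedge4^\Lambda\operatorname{dist}(x,Q^c)$. The corners of $Q$ have $O(\Lambda)$ binary digits, so a network with $O(\Lambda)$ edges computes $\chi_Q$ exactly. Let $y$ and $y_Q$ be the clipped outputs of $S$ and $S_Q$. Define the output of $S'$ coordinatewise as

$$y+\sum_Q\max\{-2\Lambda\chi_Q,\ \min\{2\Lambda\chi_Q,\ y_Q-y\}\}.$$

This uses one copy of $S$ and has the stated size. It agrees with $F$ outside at most $2DN^C$ slabs of width $4^{-\Lambda}$. The point $z+\sqrt t\xi$ falls in each slab with probability at most $4^{-\Lambda}/\sqrt\tau$. Both fields are clipped, so Cauchy–Schwarz shows that their losses differ negligibly. □

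### E.3 Proof of Lemma A.3

**Step 1: a surrogate law suffices.** Let $q$ be a law in a fixed ball with $\mathrm{KL}(\mu_{t_k}\|q_{t_k})\le\kappa$. Following Jiang & Zhang (2009), floor the denominator at $\theta=2^{-D\Lambda}$ and put

$$F=t^{-1/2}\operatorname{Clip}\big(\sqrt t\,\nabla q_t/(q_t\vee\theta)\big).$$

On $\{q_t\ge\theta\}$ we have $|F-\bar s^\mu|\le|s^q-s^\mu|$. Elsewhere $|F-\bar s^\mu|\le C\Lambda/\sqrt t$. Moreover,

$$\mu_t(q_t<\theta)\le2q_t(q_t<\theta)+2H^2(\mu_t,q_t)\le2\theta\operatorname{vol}B(0,2\Lambda\sqrt T)+2\kappa+\mathrm{negl}=2\kappa+\mathrm{negl}.$$

With (A.2), this gives $\mathcal E_k(F;\mu)\le C\Lambda^2\kappa+\mathrm{negl}$.

**Step 2: local computation.** Suppose $q$ is a sum of *pieces* of the following two kinds.

- (a) Any measure on a set of diameter at most $C\sqrt{t_k}$.
- (b) The image of $A(u)e^{-E(u)}du$, on a cube in $\mathbb R^l$ with $l\le D$, under $u\mapsto O(u,P(u))$. Here $O$ is a rigid motion, and $A,E,P$ are polynomials of bounded degree with coefficients at most $N^C$. On the cube, $A\ge0$, $-1\le E\le C\Lambda^2$, and $P$ is $C$-Lipschitz.

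Suppose also that only $\lesssim1$ pieces come within distance $2\Lambda\sqrt{t_k}$ of a given cube $Q\subset B(0,2^\Lambda)$. We claim that a network of size $\lesssim1$ approximates $F$ on $Q\times I_k$ to within $e^{-c\Lambda^2}$.

The distant pieces contribute at most $e^{-c\Lambda^2}$ to $q_t$ and $\nabla q_t$ on $Q$. We replace each nearby piece by a short finite sum with the same accuracy. Write $\phi_t$ for the density of $\mathrm N(0,tI_D)$.

For kind (a) we match moments, as in Ghosal & van der Vaart (2001). By Carathéodory's theorem, some measure with $O(\Lambda^{2D})$ atoms in the closure of the set has the same moments up to degree $\Lambda^2$. Directional derivatives of $\phi_1$ of order $i$ are bounded by $C\sqrt{i!}$. The Taylor remainders of $z\mapsto\phi_t(x-z)$ and of its gradient are therefore at most $e^{C\Lambda^2}/\sqrt{(\Lambda^2)!}\le e^{-\Lambda^2}$.

For kind (b) we use Gaussian quadrature, as in Anonymous (2026, Lemma B.13). Let $x'$ be the first $l$ coordinates of $O^{-1}x$. Restricting the integral to $|u-x'|_\infty\le2\Lambda\sqrt{t_k}$ costs $e^{-c\Lambda^2}$. What remains is a box whose corners are clipped affine functions of $x$.

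On this box, $V(u)=|x-O(u,P(u))|/\sqrt t$ varies by at most $C\Lambda$. If $V\ge\Lambda$ throughout, then the integral and its quadrature are both at most $e^{-c\Lambda^2}$. Otherwise $-1\le V^2/2+E\le C\Lambda^2$ throughout. Truncating the exponential series then approximates the integrands of $q_t$ and $\nabla q_t$ to within $e^{-c\Lambda^2}$ by polynomials in $u$ of degree $O(\Lambda^2)$. Tensor Gauss–Legendre quadrature with $O(\Lambda^2)$ nodes per axis is exact on these polynomials and has positive weights. Its error is thus at most $e^{-c\Lambda^2}$ in both cases.

We now have a formula for $F$ on $Q\times I_k$ with $\lesssim1$ operations, arranged in a bounded number of layers. The operations are affine maps, products, maxima, $e^{-s}$ for $s\ge-1$, and reciprocals and square roots of numbers at least $e^{-C\Lambda}$. All values and local Lipschitz constants are at most $e^{C\Lambda}$.

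By Oko et al. (2023, Lemmas F.6, F.7, F.9 and F.12), products, reciprocals, square roots and exponentials on these ranges can be approximated to within $e^{-\Lambda^2}$ by ReLU networks whose size and log-weights are bounded by a polynomial in $\Lambda$. Compose these networks and round each weight to polynomially many binary digits. Each rounded weight is realized by polynomially many edges with weights in $\{-1,\frac12,1,2\}$. This proves the claim.

**Step 3: the three surrogates.** In case 1, take $q=\mu$, cut into pieces of kind (a) by a dyadic grid of side $\asymp\sqrt{t_k}$. Use the same grid for the cubes $Q$.

For the other two cases we use the following bound. If $p$ is a probability density and $\tilde q$ is a finite density with normalization $q$, then

$$\mathrm{KL}(p\|q)\le\int\Big(p\log\frac p{\tilde q}-p+\tilde q\Big)\le\int\frac{(p-\tilde q)^2}{\tilde q}. \tag{E.1}$$

In case 2, take finitely many graph charts $\Gamma_i$ and a subordinate partition of unity made of squares of $C^\beta$ functions. Since $f$ is bounded below and $\alpha<\beta-1$, we can write $p_*=\sum_i(\Gamma_i)_\#(\omega_i^2\,du)$ with $\omega_i\in C^\alpha$. Split each chart domain into cubes of side $\asymp r$. On each cube, replace $\Gamma_i$ by its Taylor polynomial, which is within $Cr^\beta$. Replace $\omega_i^2$ by $A=\tilde\omega^2+r^{2\alpha}$, where $\tilde\omega$ is the Taylor polynomial of $\omega_i$.

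Then $|\omega_i^2-A|\le Cr^\alpha\sqrt A$. By (E.1), the two laws of the latent pair $(i,u)$ have relative entropy at most $Cr^{2\alpha}$. The chain rule and data processing give

$$\mathrm{KL}(p_{t_k}\|q_{t_k})\le Cr^{2\alpha}+Cr^{2\beta}/t_k.$$

The pieces are of kind (b), and dyadic cubes $Q$ of side $\asymp r$ meet the condition of Step 2.

In case 3, put $z(x)=x-\Pi(x)$. By the tube formula, the density of $\mu_\eta$ on $\{|z|\le\Lambda\eta\}$ is $1+\mathrm{negl}$ times

$$(2\pi\eta^2)^{-\frac{D-d}2}\,f(\Pi x)\,\det(I-\mathcal S_{z(x)})^{-1}\,e^{-|z(x)|^2/2\eta^2}, \tag{E.2}$$

where $\mathcal S$ is the shape operator. The map $\Pi$ is $C^{\beta-1}$ by the inverse function theorem. On each dyadic cube of side $\asymp\eta$ that meets the support, we approximate the three variable factors separately.

- The function $f\circ\Pi$ is $C^\alpha$, so it is within $C\eta^\alpha$ of a polynomial.
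- The determinant factor is a smooth function of $z$ and of the first two derivatives of a chart at $\Pi x$, and it equals $1$ at $z=0$. It therefore has the form $1+\langle z,\Xi\rangle$ with $z\in C^{\beta-1}$ and $\Xi\in C^{\beta-2}$. Since $|z|\lesssim\eta$, replacing $z$ and $\Xi$ by their Taylor polynomials costs $\lesssim\eta^{\beta-1}$.
- Let $\widetilde{\mathcal M}$ be the Taylor polynomial graph of $\mathcal M$ at the projection of the cube's center. On the cube, the distances to $\mathcal M$ and to $\widetilde{\mathcal M}$ are $\lesssim\eta$ and differ by $\lesssim\eta^\beta$. The squared distance to $\widetilde{\mathcal M}$ has bounded derivatives of every fixed order. Hence $|z|^2/2\eta^2$ is within $\lesssim\eta^{\beta-1}$ of a polynomial of bounded degree.

We obtain pieces of kind (b) with $l=D$ that match (E.2) with relative error $\lesssim\eta^\alpha$. Their mass outside the support is negligible. So (E.1) gives $\mathrm{KL}(\mu_\eta\|q)\lesssim\eta^{2\alpha}$, and smoothing can only decrease this. Steps 1 and 2, with cubes of side $\asymp\eta$, finish the proof. □

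### E.4 Proof of Lemma A.4

Write $\bar s=\bar s^\mu$. The variable $\ell_k(S,Z)-\ell_k(\bar s,Z)$ is bounded by $C\Lambda^2$ and has mean $\mathcal E_k(S;\mu)-\mathrm{negl}$. By Cauchy–Schwarz, its second moment is at most $C\Lambda^2\|S-\bar s\|_{k,\mu}^2\le C\Lambda^2\mathcal E_k(S;\mu)$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$ and for all $k$ and $S$,

$$|\widehat D_k(S)-\mathcal E_k(S;\mu)|\le\tfrac12\mathcal E_k(S;\mu)+C\Lambda^2(|S|+1)\frac{\log N}n+\mathrm{negl}.$$

It remains to prove the lower bound involving $J_k=J_k(\mu)$. Let $\mu^n$ be the empirical measure, $t=t_k$, and $\kappa_k=\mathrm{KL}(\mu^n_t\|\mu_t)$. Bounding relative entropy by $\chi^2$, as in Goldfeld et al. (2020),

$$\mathbb E\kappa_k\le\frac1n\iint\frac{\phi_t(x-z)^2}{\mu_t(x)}\,dx\,\mu(dz).$$

Partition the support into $J_k$ cells of diameter at most $2\sqrt t$. For a cell $U$ of positive mass, Jensen's inequality gives $1/\mu_t(x)\le\mu(U)^{-2}\int_U\phi_t(x-z')^{-1}\mu(dz')$. Also $\int\phi_t(x-z)^2/\phi_t(x-z')\,dx=e^{|z-z'|^2/t}\le e^4$ for $z,z'\in U$. Hence $\mathbb E\kappa_k\le e^4J_k/n$. By Markov's inequality, $\kappa_k\le\Lambda^2J_k/n$ for all $k$ with probability at least $1-C/\Lambda$.

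Clipping is a contraction, so (A.2) gives $\mathcal E_k(\bar s;\mu^n)\le4\kappa_k+\mathrm{negl}$. Also $\widehat D_k(S)=\mathcal E_k(S;\mu^n)-\mathcal E_k(\bar s;\mu^n)$. Using $\mu_t\le2\mu_t^n+2(\sqrt{\mu_t}-\sqrt{\mu^n_t})^2$ for $t\in I_k$,

$$\mathcal E_k(S;\mu)\le4\|S-\bar s\|_{k,\mu^n}^2+C\Lambda^2\kappa_k+\mathrm{negl}\le8\widehat D_k(S)+C\Lambda^2\kappa_k+\mathrm{negl}.$$

The negligible terms are absorbed because $n_0\le N^C$. □

### E.5 Proof of Lemma A.5

Condition on the inactive signs, and write $\zeta_m$ for the active ones.

For the density type, view $\psi_{jm}$ as a function on $\mathcal M$ that vanishes outside the box, and set $\Psi_m=\chi\cdot(\psi_{jm}\circ\mathsf R)$.

For the geometry type, let $G^{(j)}$ be $G$ without its level-$j$ terms. Let $\chi_0$ be a Lipschitz cutoff that equals $1$ on $[-r_0,r_0]^{D-d}$ and $0$ outside $[-2r_0,2r_0]^{D-d}$. Set

$$\Psi_m(u,y)=\psi_{jm}(u)\,\chi_0(y)\,\operatorname{Clip}_{[-1,1]}\Big(\frac{y_1-G_1^{(j)}(u)}{\epsilon_0b_j}\Big).$$

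In both cases $\Psi$ does not depend on the active signs. Its coordinates have disjoint supports, which gives the two stated bounds on $\Psi$. Moreover,

$$\Psi_m(p_*)-\Psi_m(p^{(j)})=\zeta_mA_m,\qquad A_m\ge c_1e_j2^{-jd}.$$

Here $A_m=\epsilon_0e_j\int\psi_{jm}^2$ for the density type, and $A_m=\int\psi_{jm}^2v$ for the geometry type.

Gaussian smoothing changes $\Psi$ by at most $C\sqrt t/b_j$ in $\ell^1$, and $\|p_*-p^{(j)}\|_{\rm TV}\le Ce_j$. Hence

$$\Psi_m(p_t)-\Psi_m(p_t^{(j)})=\zeta_mA_m+\Delta_m,\qquad\sum_m|\Delta_m|\le Ce_j\sqrt t/b_j.$$

For $\nu\in\mathcal N$, call the index $m$ *wrong* if $\zeta_m\{\Psi_m(\nu)-\Psi_m(p_t^{(j)})\}\le0$. The term in braces does not depend on the active signs. By Hoeffding's inequality, fewer than a quarter of the indices are wrong with probability at most $\exp(-2^{jd}/8)$. A union bound over $\mathcal N$ gives the stated failure probability.

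At a wrong index, $|\Psi_m(\nu)-\Psi_m(p_t)|\ge A_m-|\Delta_m|$. Summing over the wrong indices,

$$\|\Psi(\nu)-\Psi(p_t)\|_1\ge e_j\big(c_1/4-C\sqrt t/b_j\big)\ge c_1e_j/8$$

whenever $t\le cb_j^2$ with $c$ small. □
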